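# Asymptotic optimality in piecewise affine identification: a finite energy approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of a theorem of Prandini: prediction error minimization over a compact class of piecewise affine models is almost surely asymptotically optimal when the data are bounded, stationary and geometrically beta-mixing. We show that the gap between the empirical and theoretical costs has finite energy as a function of logarithmic time and of the parameter. Since the gap cannot change abruptly in either variable, it tends to zero uniformly. The proof needs no combinatorial dimension, covering, concentration inequality, ergodic theorem or subsequence argument. The known tail estimate follows as a short complement.**

## I. INTRODUCTION

A discrete time system with scalar input $u$ and scalar output $y$ is observed in stationary operation. Each parameter $\theta$ in a set $\Theta$ defines a one-step predictor $\hat y_k(\theta)$, whose *empirical cost* and *theoretical cost* are

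$$J_t(\theta)=\frac1t\sum_{k=1}^t (y_k-\hat y_k(\theta))^2,\qquad \bar J(\theta)=E[(y_k-\hat y_k(\theta))^2].$$

Prediction Error Minimization (PEM) selects a minimizer $\hat\theta_t$ of $J_t$ over $\Theta$. It is *asymptotically optimal* if

$$\bar J(\hat\theta_t)\to\bar J^\star:=\inf_{\theta\in\Theta}\bar J(\theta)\quad\text{as } t\to\infty,\ \text{almost surely (a.s.).}\tag{1}$$

Prandini [1] proved (1) for piecewise affine autoregressive exogenous (PWARX) models by showing that $J_t-\bar J\to0$ uniformly on $\Theta$. Her proof bounds the Pollard dimension of the loss class through a theorem on sets defined by polynomial inequalities. It then applies a uniform exponential inequality for independent data, and transfers it to mixing data by a theorem of Karandikar and Vidyasagar [2].

The simplest earlier route that we know is the classical one: prove a strong law for each fixed $\theta$, then make it uniform with finite nets. See [3]–[5], and [6], [7] for convergence proofs in identification. The strong law can be imported from Birkhoff's ergodic theorem, which then carries the probabilistic work. It can also be proved from a variance bound, by applying Chebyshev's inequality and the Borel–Cantelli lemma along the squares and interpolating between them. In either case one then passes to nets of vanishing mesh and collects the exceptional events of all their points.

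Here we keep only the variance bound and the elementary continuity estimates of that route. The strong law and the passage to uniformity become a single step: the uniform error is bounded by a power of the tail of one series, and that series has finite expectation.

The ideas behind this step have a history. The underlying principle is Barbalat's lemma [8], by which a uniformly continuous signal of finite energy vanishes at infinity. For a single sequence of averages $D_t$ of uniformly bounded variables, the criterion $\sum_t E[D_t^2]/t<\infty$ for a.s. convergence to zero is due to Davenport, Erdős and LeVeque [9]; see also Lyons [10]. Bounding the maximum of a Lipschitz function by an integral is a standard interpolation device. Our contribution is to apply these ideas to time and parameter at once, in the pathwise inequality of Lemma 1.

Section II states the assumptions, which are those of [1]. Section III proves (1) and then derives finite-sample bounds. Section IV concludes the paper.

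## II. MATHEMATICAL FRAMEWORK

Let $\phi_{k-1}=[y_{k-1},\dots,y_{k-n},u_{k-1},\dots,u_{k-m}]^T$. The PWARX predictors are $\hat y_k(\theta)=f(\phi_{k-1};\theta)$, where

$$f(x;\theta)=\gamma_0+\alpha_0x+\sum_{i=1}^p\eta_i\,|\gamma_i+\alpha_i x|.$$

The vector $\theta$ lists all the coefficients and has dimension $q=(p+1)(n+m+2)-1$. The set $\Theta$ is an arbitrary nonempty compact subset of $\Re^q$. Since $J_t$ is continuous, it has minimizers over $\Theta$, and $\hat\theta_t$ may be any of them. The system itself need not belong to the model class.

*Assumption 1:* The input and output are strictly stationary, with values in compact sets $U\subset\Re$ and $Y\subset\Re$. □

Thus $w_k:=(y_k,\phi_{k-1})$ lies in the compact set $W:=Y^{n+1}\times U^m$. As in [1], stationarity is understood jointly, so that $\{w_k\}$ is strictly stationary. Its beta-mixing coefficient $\beta_t$ is the total variation distance between the joint law of $\{w_k\}_{k\le0}$ and $\{w_k\}_{k\ge t}$ and the product of their laws.

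*Assumption 2:* There is $\rho\in(0,1)$ such that $\beta_t\le\rho^t$ for all $t\ge1$. □

We use only the following special case. If the event $A$ is determined by $\{w_k\}_{k\le j}$ and the event $A'$ by $\{w_k\}_{k\ge j+t}$, then

$$\Pr(A\cap A')\le\Pr(A)\Pr(A')+\rho^t.\tag{2}$$

This holds trivially for $t=0$ as well.

## III. ASYMPTOTIC OPTIMALITY OF THE PEM ESTIMATE

For $w=(z,x)$, the loss $h(w;\theta):=(z-f(x;\theta))^2$ is defined for every $\theta\in\Re^q$, and so are $J_t$ and $\bar J$. Fix a closed cube $B$ containing $\Theta+[0,1]^q$, and let $V$ be its volume.

The function $h$ is built from the coordinates of $(w,\theta)$ by sums, differences, products and absolute values. It is therefore bounded and Lipschitz on $W\times B$. Choose $M>0$ such that, on this set,

$$0\le h(w;\theta)\le M,\qquad |h(w;\theta)-h(w;\theta')|\le M\|\theta-\theta'\|_\infty.\tag{3}$$

Define the normalized gap, its maximum, and its *residual energy* at time $t$:

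$$D_t(\theta):=\frac{J_t(\theta)-\bar J(\theta)}{M},\qquad \Delta_t:=\max_{\theta\in\Theta}|D_t(\theta)|,\qquad R_t:=\sum_{s=t}^\infty\frac1s\int_B D_s(\theta)^2\,d\theta.$$

These are measurable, because $D_t$ is continuous in $(w_1,\dots,w_t,\theta)$. Note that $|D_t|\le1$.

A gap at one time and one parameter persists on a whole box of times and parameters, and so it costs a definite amount of energy.

*Lemma 1:* For every realization of the data and every $t\ge1$,

$$\Delta_t\le4\,(2R_t)^{1/(q+3)}.$$

*Proof.* Put $\delta=\Delta_t/4\le 1/4$, and pick $\theta\in\Theta$ with $|D_t(\theta)|=4\delta$. Consider any integer $s\in[t,(1+\delta)t]$ and any $\theta'\in\theta+[0,\delta]^q\subset B$.

The average $J_s(\theta)$ is a convex combination of $J_t(\theta)$, with weight $t/s$, and a number in $[0,M]$. This fact and (3) give

$$|D_s(\theta)-D_t(\theta)|\le1-\frac ts\le\delta,\qquad |D_s(\theta')-D_s(\theta)|\le2\delta.$$

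Hence $|D_s(\theta')|\ge\delta$. There are $\lfloor\delta t\rfloor+1\ge\delta t$ such integers $s$, each at most $2t$, and $\theta'$ ranges over a set of volume $\delta^q$. Therefore

$$R_t\ge\delta t\cdot\frac1{2t}\cdot\delta^q\cdot\delta^2=\frac{\delta^{q+3}}2.\qquad\square$$

### A. Almost sure convergence

We can now prove the main result of [1].

*Proposition 1:* Under Assumptions 1 and 2, almost surely,

$$\sup_{\theta\in\Theta}|J_t(\theta)-\bar J(\theta)|\to0\qquad\text{and}\qquad\bar J(\hat\theta_t)\to\bar J^\star.$$

*Proof.* Fix $\theta\in B$ and let $v_k=h(w_k;\theta)/M\in[0,1]$. Since $v_k=\int_0^1\mathbf 1\{v_k>a\}\,da$, integrating (2) for the events $\{v_j>a\}$ and $\{v_k>b\}$ over $(a,b)\in[0,1]^2$ gives $\operatorname{Cov}(v_j,v_k)\le\rho^{|j-k|}$. Thus

$$E[D_s(\theta)^2]\le\frac1{s^2}\sum_{j,k=1}^s\rho^{|j-k|}\le\frac2{(1-\rho)s}.$$

The integrand in $R_t$ is nonnegative, so we may take the expectation inside:

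$$E[R_t]\le\frac{2V}{1-\rho}\sum_{s=t}^\infty\frac1{s^2}\le\frac{4V}{(1-\rho)t}.\tag{4}$$

In particular, the series $R_1$ converges a.s. Its tails $R_t$ then tend to zero, and Lemma 1 yields $\Delta_t\to0$ a.s. This is the first claim.

For the second, every $\theta\in\Theta$ satisfies

$$\bar J(\hat\theta_t)\le J_t(\hat\theta_t)+M\Delta_t\le J_t(\theta)+M\Delta_t\le\bar J(\theta)+2M\Delta_t,$$

so that $0\le\bar J(\hat\theta_t)-\bar J^\star\le2M\Delta_t$. □

This completes the proof of (1).

*Remark 1:* The same proof works under the weaker condition $\sum_{j\ge1}\beta_j/j<\infty$. Indeed, it gives $E[D_s(\theta)^2]\le s^{-1}(1+2\sum_{j=1}^{s-1}\beta_j)$, and hence $E[R_1]\le2V(1+\sum_{j\ge1}\beta_j/j)$. □

### B. Finite-sample bounds

Since $R_t$ is nonincreasing, Lemma 1, Markov's inequality and (4) give a bound that covers all times from $t$ onward. For every $t\ge1$ and $\epsilon>0$,

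$$\Pr\Big\{\sup_{s\ge t}\Delta_s>\epsilon\Big\}\le\frac{C(\epsilon)}t,\qquad C(\epsilon):=\frac{8V}{1-\rho}\Big(\frac4\epsilon\Big)^{q+3}.\tag{5}$$

On the way to (1), Proposition 3 of [1] shows that $\Pr\{\sup_{\Theta}|J_t-\bar J|>\epsilon\}=o(1/t^2)$, by means of a bound of order $e^{-c\sqrt t}$. We did not need this estimate, but a slightly stronger one follows from (5). We amplify (5) by counting bad blocks, a device familiar from median-of-means estimation [11] and used for mixing data in [12].

*Proposition 2:* Under Assumptions 1 and 2, for every $\epsilon>0$ there is $c>0$ such that, for all sufficiently large $t$,

$$\Pr\{\Delta_t>4\epsilon\}\le\exp\big(-c\sqrt{t\ln t}\,\big).$$

*Proof.* Set $N=\lfloor\sqrt{t/\ln t}\rfloor$, $\ell=\lfloor t/N\rfloor$ and $r=\lceil\epsilon N\rceil$, and take $t$ so large that $N/t\le\epsilon$. Divide $\{1,\dots,t\}$ into $N$ consecutive blocks of length $\ell$ and a remainder of fewer than $N$ instants. Call a block *bad* if $\Delta_\ell$, computed from the samples in that block, exceeds $\epsilon$. By stationarity and (5), each block is bad with probability at most $C(\epsilon)/\ell$.

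If $b$ blocks are bad, the triangle inequality gives $\Delta_t\le\epsilon+b/N+N/t$. So $\Delta_t>4\epsilon$ forces $b>2\epsilon N$, and then some $r$ bad blocks have indices of the same parity. Blocks of the same parity are more than $\ell$ instants apart. We apply (2) $r-1$ times to each set of $r$ such blocks. There are at most $2^N$ sets, so

$$\Pr\{\Delta_t>4\epsilon\}\le2^N\Big[\big(C(\epsilon)/\ell\big)^r+r\rho^{\ell}\Big].$$

Let $T=\sqrt{t\ln t}$. As $t\to\infty$,

$$\ell\sim T,\qquad r\ln\big(\ell/C(\epsilon)\big)\sim\epsilon T/2,\qquad N+\ln r=o(T).$$

The claim therefore holds for any positive $c<\min\{\epsilon/2,\ \ln(1/\rho)\}$. □

## IV. CONCLUSIONS

Under the assumptions of [1], asymptotic optimality of PEM for PWARX models follows from a variance bound and the volume of a box. The same argument allows much slower mixing and gives the time-uniform bound (5), from which the tail estimate of [1] is recovered.

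The model class enters only through (3), so the proof also covers vector inputs and outputs and other bounded losses that are Lipschitz in the parameter. Our finite-sample constants involve the Lipschitz constant and the size of $\Theta$, whereas those of [1] depend on the model class only through the maximal loss and the Pollard dimension. The tail bounds are not optimal: sharper ones follow by combining a net with the considerably harder inequalities of [13].

## REFERENCES

[1] M. Prandini, "Piecewise affine systems identification: a learning theoretical approach," in *Proc. IEEE Conf. on Decision and Control*, 2004.

[2] R. Karandikar and M. Vidyasagar, "Rates of uniform convergence of empirical means with mixing processes," *Statist. Probab. Lett.*, vol. 58, pp. 297–307, 2002.

[3] R. Ranga Rao, "Relations between weak and uniform convergence of measures with applications," *Ann. Math. Statist.*, vol. 33, pp. 659–680, 1962.

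[4] R. I. Jennrich, "Asymptotic properties of non-linear least squares estimators," *Ann. Math. Statist.*, vol. 40, pp. 633–643, 1969.

[5] D. W. K. Andrews, "Generic uniform convergence," *Econometric Theory*, vol. 8, pp. 241–257, 1992.

[6] L. Ljung, "Convergence analysis of parametric identification methods," *IEEE Trans. Automat. Contr.*, vol. AC-23, pp. 770–783, 1978.

[7] T. Johansen and E. Weyer, "On convergence proofs in system identification – a general principle using ideas from learning theory," *Syst. & Contr. Lett.*, vol. 34, pp. 85–92, 1998.

[8] I. Barbălat, "Systèmes d'équations différentielles d'oscillations non linéaires," *Rev. Math. Pures Appl.*, vol. 4, pp. 267–270, 1959.

[9] H. Davenport, P. Erdős, and W. J. LeVeque, "On Weyl's criterion for uniform distribution," *Michigan Math. J.*, vol. 10, pp. 311–314, 1963.

[10] R. Lyons, "Strong laws of large numbers for weakly correlated random variables," *Michigan Math. J.*, vol. 35, pp. 353–359, 1988.

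[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] A. Lovas and M. Tukora, "Robust nonparametric methods for α-mixing sequences via median-of-means," arXiv:2610.15974, 2026.

[13] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*, IMS Collections, 2009; arXiv:1202.4777.
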